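\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\condition}[2]{\medskip\noindent
\framebox[\linewidth]{\parbox{.95\linewidth}{\textbf{#1} \itshape #2}}\medskip}

\title{Lower bounds for inheritance of $\cF$-convexity in restricted games
induced by the $k$ smallest edge-weights.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a weighted graph on $n$ players and let $k\geq 1$ be fixed.
Removing from the subgraph induced by a coalition all edges carrying one of its
$k$ smallest weights partitions the coalition, and so defines a restricted game.
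A game is $\cF$-convex if it is supermodular on connected coalitions with
connected intersection. For $k=1$, Skoda gave a polynomial test of whether every
superadditive $\cF$-convex game has an $\cF$-convex restricted game.
We determine how far this result extends in two directions.
The same question is coNP-complete for every $k\geq 3$, but is decidable in
$O(n^5)$ time for $k=2$. Asked of one given unanimity game, it is coNP-complete
already for $k=1$. If the coalition defining that game is connected, it is
polynomial for $k=1$ and coNP-complete for $k\geq 2$.
All lower bounds hold on graphs of maximum degree three with $k+1$ different
weights.
\end{abstract}

\section{Introduction}

Let $G=(N,E,w)$ be a simple graph with positive edge-weights, whose $n$ vertices
are the players of a cooperative game $(N,v)$. For $A\subseteq N$, let
$G_A=(A,E(A))$ be the subgraph induced by $A$. Fix an integer $k\geq 1$.
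The \emph{threshold} $\theta_k(A)$ is the $k$-th smallest of the distinct weights
occurring in $G_A$, and is $+\infty$ if there are fewer than $k$ of them.
We keep the edges of $G_A$ of weight strictly greater than $\theta_k(A)$ and call
the resulting graph on $A$ $\tilde G_A$. Its components form a partition
$\cP_k(A)$ of $A$, and the \emph{$\cP_k$-restricted game} is
\begin{equation}
\overline v(A)=\sum_{F\in\cP_k(A)}v(F),\qquad A\subseteq N.
\end{equation}
For $k=1$ this is the correspondence $\cP_{\min}$ of \citet{GS12}, a weighted
counterpart of the restriction of \citet{My77}. We introduce the larger values of
$k$ to measure the reach of the results on $\cP_{\min}$. They describe coalitions
that disregard their $k$ weakest levels of relationship.

For Myerson's restriction, \citet{NB91} characterized the graphs on which
convexity passes from $v$ to $\overline v$. \citet{Sk17a} gave an abstract
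criterion for arbitrary correspondences, and then structural characterizations
for $\cP_{\min}$ and for a variant of it \citep{Sk17b,Sk20}, with a polynomial
test in the first case. \citet{GS12} proposed the weaker notion of
$\cF$-convexity, which only involves the family $\cF$ of connected coalitions.
We say that there is \emph{inheritance of $\cF$-convexity} if $\overline v$ is
$\cF$-convex whenever $v$ is superadditive and $\cF$-convex.
For $\cP_{\min}$ this property is described by five conditions on the weights
\citep{Sk19}, and \citet{Sk16} showed that it can be decided in $O(n^6)$ time.
That paper ends by suggesting that polynomial algorithms might be obtained for
other correspondences, and leaves their existence open.
The complexity results in these papers are all upper bounds.

We examine two ways of strengthening the theorem of \citet{Sk16}.
The first is to delete more than one level of weights.
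The second is to ask about a particular game. A negative answer of Skoda's
algorithm means that \emph{some} unanimity game $u_S$ has a restricted game which
is not $\cF$-convex, and one would like to know whether this happens for a given
$S$. We obtain the following classification. The upper left entry is Skoda's
theorem and the other eight are proved here.

\begin{center}
\begin{tabular}{l|ccc}
 & $k=1$ & $k=2$ & $k\geq 3$\\ \hline
inheritance & polynomial & $O(n^5)$ & coNP-complete\\
one $u_S$, $S$ connected & $O(n^3)$ & coNP-complete & coNP-complete\\
one $u_S$, $S$ arbitrary & coNP-complete & coNP-complete & coNP-complete
\end{tabular}
\end{center}

Thus the theorem extends by one step in either direction. Unless
$\mathrm{P}=\mathrm{NP}$, it extends neither by two steps nor by one step in both
directions. The lower bounds need only maximum degree three and $k+1$ weights,
and all the problems become polynomial if either number is decreased.

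The lower bound for $k=1$ comes from the problem of finding an induced cycle
through two given vertices \citep{Bi91,LLMT09}. The others adapt the encoding of
satisfiability by paths with forbidden pairs due to \citet{GMO76}. The edges of
one weight act as forbidden pairs, because a coalition containing both ends of
such an edge has a smaller threshold.
Most of the work lies in showing that, for inheritance, this mechanism really
needs $k\geq 3$. For $k=2$ every graph with two weights has inheritance, so the
rigid conditions on stars and paths used by \citet{Sk16} are lost. Moreover the
unanimity games cannot be tested one by one, as that is already coNP-hard.
We prove instead that inheritance leaves only $O(n)$ connected coalitions that
are maximal for their finite threshold, and that a failure of the underlying
condition can be found starting from three vertices.

Section~\ref{secPrelim} reduces all the problems to the search for a simple
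obstruction. Section~\ref{secCond} gives two necessary conditions for inheritance
with $\cP_2$ and locates the obstructions that they leave.
Section~\ref{secCompl} contains the lower bounds, the two algorithms and the
classification.

\section{Preliminary definitions and results}
\label{secPrelim}

A game is a map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is
\emph{superadditive} if $v(A\cup B)\geq v(A)+v(B)$ for disjoint $A$ and $B$.
A non-empty set $A$ is \emph{connected} if $G_A$ is. We put
\[
\Delta v(A,B)=v(A\cup B)+v(A\cap B)-v(A)-v(B),
\]
and call $v$ \emph{$\cF$-convex} if $\Delta v(A,B)\geq 0$ whenever $A$, $B$ and
$A\cap B$ are connected. For $S\neq\emptyset$, the \emph{unanimity game} $u_S$
takes the value $1$ on the supersets of $S$ and $0$ elsewhere. It is
superadditive and $\cF$-convex.

We write $A+i$ for $A\cup\{i\}$, $A-i$ for $A\setminus\{i\}$, and $\theta$ for
$\theta_k$. The \emph{boundary} $\partial A$ is the set of vertices outside $A$
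with a neighbor in $A$. We write $s\sim_A t$ if $s$ and $t$ lie in one block of
$\cP_k(A)$. If $A\subseteq B$, then $\theta(A)\geq\theta(B)$, and so
\begin{equation}\label{eqMono}
s\sim_A t\quad\Longrightarrow\quad s\sim_B t.
\end{equation}
If in addition $\theta(A)=\theta(B)$, then $\tilde G_A$ is the subgraph
$\tilde G_B[A]$ of $\tilde G_B$ induced by $A$.

For a given $S$, we have $\overline{u_S}(A)=1$ if $S$ lies in one block of
$\cP_k(A)$, and $\overline{u_S}(A)=0$ otherwise. We call $A$ \emph{winning} or
\emph{losing} accordingly. Supersets of winning sets are winning.
An \emph{$S$-obstruction} is a triple $(A,i,j)$ in which $A$ is connected and
losing, $i$ and $j$ are distinct vertices of $\partial A$, and $A+i$ and $A+j$
are winning. Note that then $S\subseteq A$. An \emph{obstruction} is an
$\{s,t\}$-obstruction for some $s\neq t$.

The next lemma is a local form of a criterion of \citet{GS12} for unanimity
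games, and inequality~\eqref{eqTel} below is also theirs. For $k=1$, the
sufficiency of unanimity games is due to \citet{Sk19}.

\begin{lemma}\label{lemObs}
Let $G$ be a weighted graph and let $k\geq 1$.
\begin{enumerate}[1)]
\item The game $\overline{u_S}$ is $\cF$-convex if and only if there is no
$S$-obstruction.
\item There is inheritance of $\cF$-convexity for $\cP_k$ if and only if there is
no obstruction.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$, $B'$ and $B\cap B'$ be connected. List $B\setminus B'$ and
$B'\setminus B$ so that every vertex has a neighbor in $B\cap B'$ or earlier in
its list. Let $A_{p,q}$ consist of $B\cap B'$, the first $p$ vertices of the first
list and the first $q$ of the second. For every game $u$,
\[
\Delta u(B,B')=\sum_{p,q\geq 1}\Delta u(A_{p,q-1},A_{p-1,q}).
\]
Hence $u$ is $\cF$-convex if and only if $\Delta u(A+i,A+j)\geq 0$ for all
connected $A$ and all distinct $i,j\in\partial A$. As $\overline{u_S}$ is monotone
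with values $0$ and $1$, this gives Claim~1 and the necessity in Claim~2.

Assume that there is no obstruction, and let $v$ be superadditive and
$\cF$-convex. Take $A,i,j$ as above, with $\theta(A+i)\geq\theta(A+j)$.
By \eqref{eqMono} and the assumption, the blocks of $\cP_k(A)$ are the non-empty
intersections of a block of $\cP_k(A+i)$ with a block of $\cP_k(A+j)$.
Let $X$ be the block of $\cP_k(A+i)$ containing $i$, and let $Y_1,\dots,Y_r$ be
the blocks of $\cP_k(A+j)$ meeting $X$. Any other block of $\cP_k(A+i)$ lies in
$A$ and is connected by edges heavier than $\theta(A+j)$. It is therefore
contained in a block of $\cP_k(A+j)$, and so is a block of $\cP_k(A)$. Thus
\[
\overline v(A+i)-\overline v(A)=v(X)-\sum_{l=1}^r v(X\cap Y_l).
\]
The connected sets $X\cup Y_1\cup\dots\cup Y_{l-1}$ and $Y_l$ have the connected
intersection $X\cap Y_l$. Summing their $\cF$-convexity inequalities gives, with
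$W=X\cup Y_1\cup\dots\cup Y_r$,
\begin{equation}\label{eqTel}
v(X)-\sum_{l=1}^r v(X\cap Y_l)\leq v(W)-\sum_{l=1}^r v(Y_l).
\end{equation}
By \eqref{eqMono}, $W$ and the remaining blocks of $\cP_k(A+j)$ form a refinement
of $\cP_k(A+i+j)$. By superadditivity, the right side of \eqref{eqTel} is at most
$\overline v(A+i+j)-\overline v(A+j)$.
\end{proof}

We use two published hardness results. The first strengthens a theorem of
\citet{Bi91}.

\begin{theorem}[{\citealp[Section 2.4]{LLMT09}}]\label{thHole}
From a 3-SAT formula $\Phi$ one can build in polynomial time a graph $\Gamma$ of
maximum degree three and of size linear in that of $\Phi$, with two non-adjacent
vertices $a,b$ of degree two, such that $\Phi$ is satisfiable if and only if some
induced cycle of $\Gamma$ contains $a$ and $b$.
\end{theorem}

\begin{theorem}[\citealp{IPZ01}]\label{thETH}
Under the Exponential Time Hypothesis, satisfiability of 3-SAT formulas with $p$
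clauses cannot be decided in time $2^{o(p)}$.
\end{theorem}

\section{Necessary conditions on edge-weights for $\cP_2$}
\label{secCond}

In this section $k=2$. Let $A$ be connected with $\theta(A)<\infty$.
An edge of $G$ is \emph{foreign} to $A$ if its weight is smaller than $\theta(A)$
and does not occur in $G_A$. A set $B\supseteq A$ has the same threshold as $A$
exactly when $G_B$ has no edge foreign to $A$.
A vertex $i\in\partial A$ \emph{lowers} $A$ if $\theta(A+i)<\theta(A)$, that is,
if some edge $ii'$ with $i'\in A$ is foreign to $A$. In that case $i$ also lowers
every connected $B\subseteq A$ with $i'\in B$ and $\theta(B)<\infty$, because
$ii'$ is foreign to $B$.

\condition{Threshold Condition.}{Every connected set of finite threshold is
lowered by at most one vertex.}

\begin{proposition}\label{propThr}
If there is inheritance of $\cF$-convexity for $\cP_2$, then the Threshold
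Condition holds.
\end{proposition}

\begin{proof}
Let $A$ be a smallest set violating the condition. Let $i\neq j$ lower $A$ through
foreign edges $ii'$ and $jj'$. Let $st$ be an edge of $G_A$ of weight $\theta(A)$,
and let $e$ be a lightest edge of $G_A$. We have $s\sim_{A+i}t$ and
$s\sim_{A+j}t$, so $s\sim_A t$ by Lemma~\ref{lemObs}. Hence $st$ lies on a cycle
$C$ of $G_A$ whose other edges are heavier than $st$. The edge $e$ is not an edge
of $C$.

Call $z\in A$ \emph{exceptional} if $G_{A-z}$ has fewer than two weights.
Such a vertex lies on $C$, since $C$ has at least two weights. It is an end of
$e$, since otherwise $e$ and an edge of $C$ remain in $G_{A-z}$. So it has degree
at least three in $G_A$. If both ends of $e$ were exceptional, $e$ would be a
chord of $C$ and $C$ would have length at least four. Deleting an end of $e$
outside $\{s,t\}$ would then leave $st$ and a heavier edge of $C$, a
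contradiction. Thus at most one vertex is exceptional.

Let $z_0$ be the exceptional vertex if there is one. Otherwise let $z_0$ be any
vertex of degree at least three in $G_A$, which exists because $G_A$ is connected
and contains $C$ and $e$. Extend three edges at $z_0$ to a spanning tree of $G_A$.
This tree has at least three leaves, all different from $z_0$. Choose a leaf
$z\notin\{i',j'\}$. Then $A-z$ is connected, has finite threshold and is lowered
by $i$ and $j$. This contradicts the choice of $A$.
\end{proof}

The next lemma will make the condition testable.

\begin{lemma}\label{lemSeed}
A smallest set $A$ violating the Threshold Condition contains a connected set $U$
with $|U|=3$ and $\theta(U)=\theta(A)$.
\end{lemma}

\begin{proof}
Let $b<c$ be the two smallest weights of $G_A$, and let $i$ lower $A$ through
$ii'$. Order $A$ as $x_1=i',x_2,\dots$ so that each $A_q=\{x_1,\dots,x_q\}$ is
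connected. Let $r\geq 3$ be the first index with $\theta(A_r)<\infty$.
For $r\leq q<|A|$ the vertex $i$ lowers $A_q$, so by minimality $x_{q+1}$ does
not. Hence $\theta(A_r)=c$, and both $b$ and $c$ occur in $G_{A_r}$.

The graph $G_{A_{r-1}}$ has exactly one weight and no isolated vertex. So one of
the weights $b,c$ is absent from it, and occurs on an edge $x_ru$ with
$u\in A_{r-1}$. The other occurs either on an edge of $G_{A_r}$ at $x_r$, or on
all edges of $G_{A_{r-1}}$ and thus at $u$. We obtain two adjacent edges of
weights $b$ and $c$, and take their three ends as $U$.
\end{proof}

A \emph{cell} is a connected set $Y$ of finite threshold which is lowered by every
vertex of $\partial Y$. It is a cell \emph{over} a connected set $A$ if
$A\subseteq Y$ and $\theta(A)=\theta(Y)$. When $\theta(A)<\infty$, the cells over
$A$ are the maximal connected supersets of $A$ containing no edge foreign to $A$.
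Under the Threshold Condition every cell has at most one boundary vertex.

A \emph{bicomponent} of a graph is the vertex set of a bridge or of a maximal
$2$-connected subgraph. A path with both ends in a bicomponent stays inside it.

\condition{Bicomponent Condition.}{For every cell $Y$, every bicomponent $D$ of
$\tilde G_Y$, and every connected $A\subseteq Y$ with $\theta(A)=\theta(Y)$, the
graph $\tilde G_Y[A\cap D]$ has at most one component.}

\begin{proposition}\label{propBic}
If there is inheritance of $\cF$-convexity for $\cP_2$, then the Bicomponent
Condition holds.
\end{proposition}

\begin{proof}
Suppose that $s$ and $t$ lie in different components of $\tilde G_Y[A\cap D]$.
All paths between them in $\tilde G_Y$ stay in $D$, so $s\not\sim_A t$.
Let $B$ be a maximal connected set with $A\subseteq B\subseteq Y$ and
$s\not\sim_B t$. The vertices $s,t$ are not adjacent in $\tilde G_Y$, so $D$ is
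$2$-connected and $\tilde G_Y$ contains two internally disjoint paths from $s$ to
$t$. Neither lies in $B$, as $\theta(B)=\theta(Y)$. Let $i$ and $j$ be the first
vertices outside $B$ on the two paths. They are distinct and belong to
$Y\cap\partial B$. By maximality $(B,i,j)$ is an obstruction, contrary to
Lemma~\ref{lemObs}.
\end{proof}

\begin{remark}
The two conditions are not sufficient. Take an edge $st$ of weight $3$ and two
vertices $i,j$, each joined to $s$ with weight $1$ and to $t$ with weight $2$.
Both conditions hold, but $(\{s,t\},i,j)$ is an obstruction.
\end{remark}

We now confine the remaining obstructions to a short list. For a weight $\mu$, a
vertex $s$ and a set $T$, delete from $G$ every vertex other than $s$ that is
joined to $T$ by an edge of weight different from $\mu$. Let $K(\mu,s,T)$ be the
set of vertices then reachable from $s$ along edges of weight $\mu$.
Let $\cK$ be the family of the following connected sets:
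\begin{enumerate}[(a)]
\item $K(\mu,s,\{s\})$, where $\mu$ is the weight of an edge at $s$;
\item $K(\mu,s,\{s,u,u'\})$, where $s$ is arbitrary and the three lightest edges
at some vertex $z$ have weights $w(zu)<w(zu')<\mu$.
\end{enumerate}
In (b), $z$ determines $u$, $u'$ and $\mu$. Hence $|\cK|\leq 2n^2$.

\begin{proposition}\label{propList}
Let $G$ satisfy the Threshold and Bicomponent Conditions, and let $(A,i,j)$ be an
obstruction with $|A|$ maximum. Then $A$ is the vertex set of a component of
$G-\{i,j\}$, or $A\in\cK$.
\end{proposition}

\begin{proof}
Let $(A,i,j)$ be an $\{s,t\}$-obstruction.

\medskip\noindent\textbf{Case 1.} $\theta(A)<\infty$.
By the Threshold Condition we may assume $\theta(A+j)=\theta(A)$. Let $Y$ be a
cell over $A+j$. Then $\tilde G_Y$ has a path from $s$ to $t$ inside $A+j$.
Let $z_1,\dots,z_r$ be the vertices that separate $s$ from $t$ in $\tilde G_Y$, in
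their order on this path. Any two consecutive terms of $s,z_1,\dots,z_r,t$ lie in
a common bicomponent. If all terms belonged to $A$, the Bicomponent Condition
would give $s\sim_A t$. Hence $j$ separates $s$ from $t$ in $\tilde G_Y$, and
every set $B$ with $A\subseteq B\subseteq Y-j$ is losing.

As $A+i$ is winning, $i\notin Y$. Therefore $\partial Y=\{i\}$, and the component
of $G-\{i,j\}$ containing $A$ lies in $Y-j$. This component is losing, so it forms
an obstruction with $i$ and $j$. By maximality it equals $A$.

\medskip\noindent\textbf{Case 2.} $\theta(A)=\infty$.
All edges of $G_A$ have the same weight $\mu$. By maximality, $A+z$ is winning for
every $z\in\partial A$. Call $z\in\partial A$ \emph{low} if $\theta(A+z)<\mu$,
that is, if its edges to $A$ carry two distinct weights below $\mu$.
If $z$ is not low, then $\tilde G_{A+z}$ contains no edge of $G_A$. Since
$s\sim_{A+z}t$, the vertex $z$ is then joined to $s$ by an edge heavier than
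$\mu$.

For $T\subseteq A$, no vertex of $A$ is deleted in the definition of $K(\mu,s,T)$.
So $A=K(\mu,s,T)$ provided that every $z\in\partial A$ with an edge of weight
$\mu$ to $A$ has an edge of another weight to $T$. If no low vertex has an edge of
weight $\mu$ to $A$, we can take $T=\{s\}$, and $A$ is of type (a).

Otherwise let $z$ be low, with neighbors $u,u',x\in A$ such that
$w(zu)<w(zu')<w(zx)=\mu$. The set $\{z,x,u\}$ has threshold $\mu$ and is lowered
by $u'$, and $\{z,x,u'\}$ has threshold $\mu$ and is lowered by $u$. A third edge
at $z$ lighter than $\mu$ would be foreign to one of these two sets, against the
Threshold Condition. Thus $z,u,u',\mu$ are as in (b). It remains to show that
every low vertex $z'\neq z$ has an edge lighter than $\mu$ to $\{u,u'\}$, for then
$T=\{s,u,u'\}$ is suitable.

Let $L$ be the set of vertices of $A$ joined to $z'$ by an edge lighter than
$\mu$, and suppose $L\cap\{u,u'\}=\emptyset$. Let $Q$ be a shortest path in $G_A$
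from $\{u,u'\}$ to $L$. Write $\{u,u'\}=\{u_1,u_2\}$, where $Q$ runs from $u_1$ to
$y\in L$. The path $Q$ has at least one edge, avoids $u_2$, and meets $L$ only in
$y$. The two smallest weights of $B=V(Q)+z$ are $w(zu_1)$ and $\mu$, and $u_2$
lowers $B$. So $z'$ does not lower $B$. This gives $w(z'y)=w(zu_1)$ and
$\theta(B+z')=\mu$. As $z'$ is low, some $y'\in L$ satisfies
$w(z'y')\neq w(z'y)$. Then $B+z'$ is lowered by the two distinct vertices $u_2$
and $y'$, a contradiction.
\end{proof}

\section{Complexity of inheritance of $\cF$-convexity with $\cP_k$}
\label{secCompl}

We begin with the lower bounds, and first with $\cP_{\min}$ itself.

\begin{proposition}\label{propHardOne}
From a 3-SAT formula $\Phi$ with $p$ clauses one can build in polynomial time a
graph $G$ with $O(p)$ vertices and maximum degree three, having one edge of weight
$1$ and all others of weight $2$, and two vertices $s,t$, such that the
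$\cP_1$-restricted game $\overline{u_{\{s,t\}}}$ is $\cF$-convex if and only if
$\Phi$ is unsatisfiable.
\end{proposition}

\begin{proof}
Take $\Gamma,a,b$ from Theorem~\ref{thHole}. Let $a_1,a_2$ be the neighbors of $a$
and $b_1,b_2$ those of $b$. Delete $a$ and $b$, and add six vertices $s,t,x,y,i,j$
with the edges
\[
sa_1,\quad ta_2,\quad xb_1,\quad yb_2,\quad xy,\quad is,\quad it,\quad js,\quad jt.
\]
Give $xy$ weight $1$ and every other edge weight $2$. An induced path from $s$ to
$t$ through $xy$ avoids $i$ and $j$. Contracting $xy$ and identifying $s$ with $t$
turns it into an induced cycle of $\Gamma$ through $a$ and $b$, and every such
cycle arises in this way. So such a path exists if and only if $\Phi$ is
satisfiable.

If $A$ is the vertex set of such a path, then $(A,i,j)$ is an
$\{s,t\}$-obstruction. Conversely let $(A,i',j')$ be an $\{s,t\}$-obstruction.
Every winning set has two weights, so it contains $x$ and $y$. Hence so does
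$A=(A+i')\cap(A+j')$, and $\tilde G_A$ is $G_A$ without the edge $xy$. A shortest
path from $s$ to $t$ in $G_A$ is induced, and it uses $xy$ because $A$ is losing.
Lemma~\ref{lemObs} completes the proof.
\end{proof}

\begin{proposition}\label{propHardTwo}
Let $k\geq 2$ be fixed. From a 3-SAT formula $\Phi$ with $p$ clauses one can build
in polynomial time a graph $G$ with $O(p)$ vertices, maximum degree three and
weights $1,\dots,k+1$, and an edge $ss'$, such that:
\begin{enumerate}[1)]
\item The $\cP_k$-restricted game $\overline{u_{\{s,s'\}}}$ is $\cF$-convex if and
only if $\Phi$ is unsatisfiable.
\item If $k\geq 3$, there is inheritance of $\cF$-convexity for $\cP_k$ if and
only if $\Phi$ is unsatisfiable.
\end{enumerate}
\end{proposition}

\begin{proof}
A \emph{piece} is a graph with an entry and an exit, possibly equal. The
\emph{fork} of two disjoint pieces is obtained by adding a new entry adjacent to
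both entries and a new exit adjacent to both exits.

For each literal $\lambda$, let $P_\lambda$ be a path with one more vertex than
$\lambda$ has occurrences in $\Phi$, its ends being the entry and the exit. The
gadget of a variable $x$ is the fork of $P_x$ and $P_{\neg x}$. For each clause,
take three one-vertex pieces, one for each of its literals. The gadget of the
clause is the fork of the third piece with the fork of the first two. Put all
gadgets in a row and join each exit to the next entry. Add vertices $s',s''$, the
edge $s's''$, and an edge from $s''$ to the first entry. With $\ell=\max(k,3)$,
give all these edges weight $\ell$.

Next add the \emph{conflict edges}, of weight $\ell-1$. For each literal
$\lambda$, match the clause vertices representing $\lambda$ to distinct vertices
of $P_\lambda$. Also attach by conflict edges a leaf $i$ to $s'$ and a leaf $j$ to
$s''$. Finally attach a leaf $s$ to $s'$ with weight $k+1$, and attach to the last
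exit a path with successive weights $\ell-2,\dots,1$, ending in a vertex $t$.
The size, degrees and weights are as stated.

Let $A$ be connected. We claim that
\begin{equation}\label{eqWin}
s\sim_A s'\iff s,t\in A\text{ and }G_A\text{ contains a conflict edge.}
\end{equation}
As $s$ is a leaf, $s\sim_A s'$ means that $G_A$ contains $ss'$ and all the weights
$1,\dots,k$. Weight $1$ occurs only on the edge at $t$, and weight
$\ell-1\leq k$ only on conflict edges. Conversely, a connected set containing $s$
and $t$ contains $s'$, $s''$ and the final path, hence every weight other than
$\ell-1$. This proves \eqref{eqWin}.

A path from $s$ to $t$ using no conflict edge chooses one of $P_x,P_{\neg x}$ for
every variable and one literal in every clause, and all such choices are possible.
Declare $\lambda$ false if the path uses $P_\lambda$. The vertex set of the path
induces no conflict edge exactly when all the literals chosen in the clauses are
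true. Hence some connected losing set contains $s$ and $t$ if and only if $\Phi$
is satisfiable.

If $A$ is such a set, then it contains $s',s''$ and avoids $i,j$, and $(A,i,j)$ is
an $\{s,s'\}$-obstruction by \eqref{eqWin}. Conversely, in any
$\{s,s'\}$-obstruction $(A,i',j')$, the losing set $A=(A+i')\cap(A+j')$ contains
$s$ and $t$ by \eqref{eqWin}. Claim~1 follows from Lemma~\ref{lemObs}.

If $k\geq 3$, every edge other than $ss'$ has weight at most $k$, while every
threshold is at least $k$. So $\{s,s'\}$ is the only pair that can ever lie in a
block, and every obstruction is an $\{s,s'\}$-obstruction. Claim~2 follows.
\end{proof}

We turn to the algorithms, which show that these lower bounds start at the right
values of $k$. Graphs are given by adjacency matrices, and comparing two weights
costs one step. An obstruction lies in one component of $G$, so we assume from now
on that $G$ is connected. In the next three propositions $k=2$.

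\begin{proposition}\label{propTestThr}
The Threshold Condition can be tested in $O(n^5)$ time.
\end{proposition}

\begin{proof}
The condition fails if and only if some cell over a connected triple has at least
two boundary vertices. Indeed such a cell violates it. Conversely, take $A$ and
$U$ from Lemma~\ref{lemSeed}. Any cell over $A$ is a cell over $U$, and its
boundary contains the two vertices that lower $A$. It thus suffices to treat a
connected triple $U$ of finite threshold in $O(n^2)$ time.

Build a cell $Y$ over $U$ by adding boundary vertices as long as no foreign edge
appears. This takes $O(n^2)$ time if we record, for each vertex, whether it has an
edge and whether it has a foreign edge to the current set. If
$|\partial Y|\geq 2$, the condition fails. If $\partial Y=\emptyset$, then $Y=N$
is the only cell over $U$. Assume $\partial Y=\{y\}$, and let $R\neq\emptyset$ be
the set of vertices of $Y$ joined to $y$ by a foreign edge.

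Any other cell over $U$ is not contained in $Y$, so it contains a path from $U$ to
$y$ inside $Y+y$. As it contains $y$, it avoids $R$. We therefore look for a
connected set $B$ with
\[
U+y\subseteq B\subseteq (Y+y)\setminus R,
\]
which takes one graph search. If there is none, $Y$ is the only cell over $U$.
Otherwise $G_B$ has no foreign edge, and we extend $B$ to a cell $Y'$ over $U$.
Then $R\subseteq\partial Y'$. If $|\partial Y'|\geq 2$, the condition fails. If
not, $\partial Y'=R=\{y'\}$ for some $y'$. A third cell over $U$ would be
contained in neither $Y$ nor $Y'$, and so would contain both ends of the foreign
edge $yy'$. Hence $Y$ and $Y'$ are the only cells over $U$, and each has one
boundary vertex.
\end{proof}

\begin{proposition}\label{propTestBic}
If $G$ satisfies the Threshold Condition, then the Bicomponent Condition can be
tested in $O(n^5)$ time.
\end{proposition}

\begin{proof}
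Every cell is $N$ or a component of $G-y$ for some $y$. The number of components
of $G-y$ is at most the degree of $y$ in a fixed spanning tree. So there are at
most $2n-1$ candidates, and the cells can be listed in $O(n^3)$ time.

Suppose that the condition fails for $Y$, $D$ and $A$. Call $\tilde G_Y[B\cap D]$
the \emph{trace} of a set $B\subseteq Y$. We claim that the condition also fails
for a set $B$ whose trace has a component $X$ with $|X|\leq 2$.

Let $b<c$ be the two smallest weights of $G_A$. In $G_A$, take a shortest path $Q$
from the set of ends of edges of weight $b$ to the set of ends of edges of weight
$c$. It may be a single vertex. No edge of $Q$ has weight $b$ or $c$, so $Q$ is a
path of $\tilde G_Y$ and the trace of $V(Q)$ has at most one component. Adding at
most two vertices to $V(Q)$ gives a connected set $B_0\subseteq A$ in which $b$
and $c$ occur, so that $\theta(B_0)=c$. If the trace of $B_0$ has several
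components, one of them misses $Q$ and we take $B=B_0$. Otherwise enlarge $B_0$ to
$A$, one boundary vertex at a time, and let $B$ be the first set whose trace has
several components. The last vertex added is isolated in this trace. This proves
the claim.

Delete from $G_Y$ the vertices of $D\setminus X$ that are adjacent to $X$ in
$\tilde G_Y$. None of them is in $B$, so $B$ lies in a component $B'$ of the
remaining graph. We have $\theta(B')=\theta(Y)$, and $X$ is a component of the
trace of $B'$ but not the only one. So the condition fails for $B'$.

It is therefore enough to perform this deletion for every cell $Y$, bicomponent
$D$ and set $X\subseteq D$ with $1\leq|X|\leq 2$, and to test the condition on the
resulting components. The sizes of the bicomponents of $\tilde G_Y$ sum to at most
$2n$. Hence there are $O(n^3)$ choices of $(Y,D,X)$, and each takes $O(n^2)$ time.
\end{proof}

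\begin{proposition}\label{propTwo}
Inheritance of $\cF$-convexity for $\cP_2$ can be decided in $O(n^5)$ time.
\end{proposition}

\begin{proof}
Test the two conditions by Propositions~\ref{propTestThr} and~\ref{propTestBic}.
If one fails, there is no inheritance, by Propositions~\ref{propThr}
and~\ref{propBic}. Otherwise, by Lemma~\ref{lemObs} and
Proposition~\ref{propList}, we only need to look for an obstruction $(A,i,j)$ in
which $A$ is a component of $G-\{i,j\}$ or $A\in\cK$.
The first kind takes $O(n^2)$ time for each pair $i,j$. For each of the $O(n^2)$
sets $A\in\cK$, compute $\cP_2(A)$ and all $\cP_2(A+z)$ with $z\in\partial A$.
Then, for each pair $s,t\in A$ with $s\not\sim_A t$, count the vertices $z$ with
$s\sim_{A+z}t$. This takes $O(n^3)$ time for each set.
\end{proof}

One case remains, that of a single game with $k=1$ and $S$ connected.

\begin{proposition}\label{propCon}
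Given $G$ and a connected set $S$, one can decide in $O(n^3)$ time whether the
$\cP_1$-restricted game $\overline{u_S}$ is $\cF$-convex.
\end{proposition}

\begin{proof}
If $S$ is winning or $N$ is losing, there is no $S$-obstruction. Assume that $S$
is losing and $N$ is winning. Then $|S|\geq 2$. Let $c$ be the minimum weight in
$G_S$. Call an edge \emph{light} if its weight is below $c$, and let $H$ be the
spanning subgraph of $G$ formed by the edges of weight above $c$. As $S$ is
connected, a set $A\supseteq S$ is winning if and only if $G_A$ has a light edge
or $S$ lies in one component of $H[A]$.

Let $Z\supseteq S$ be the intersection of all connected winning sets. A vertex
$z\notin S$ belongs to $Z$ exactly when the component of $G-z$ containing $S$ is
losing. So $Z$ can be computed in $O(n^3)$ time.

We claim that there is an $S$-obstruction if and only if some connected losing set
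contains $Z$. For an $S$-obstruction $(A,i,j)$ we have
$Z\subseteq(A+i)\cap(A+j)=A$. Conversely let $A\supseteq Z$ be a maximal connected
losing set. Then $A\neq N$, and $\partial A=\{z\}$ would imply
$z\in Z\subseteq A$. Hence $|\partial A|\geq 2$, and maximality gives an
$S$-obstruction.

If $Z$ is connected and winning, the game is therefore $\cF$-convex. Assume the
contrary. We show that an $S$-obstruction exists if and only if
\begin{equation}\label{eqLight}
\text{some connected superset of }Z\text{ has no light edge.}
\end{equation}
Necessity is clear, as a losing superset of $S$ has no light edge. Let $Y$ be a
set as in \eqref{eqLight}. If it is losing, we are done. Otherwise choose a
minimal set $W$ with $S\subseteq W\subseteq Y$ and $H[W]$ connected. It is
connected and winning, so $Z\subsetneq W$. Take $z\in W\setminus Z$. By
minimality, $H[W-z]$ has at least two components, and each of them meets $S$.
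Hence $W-z$ is losing. It contains $Z$, and it is connected in $G$ because $S$ is.

It remains to test \eqref{eqLight}. Grow $S$ to a maximal connected losing set
$X$. A vertex that has been refused once need not be tried again, so this takes
$O(n^3)$ time. If $|\partial X|\geq 2$, we have an $S$-obstruction. Otherwise
$\partial X=\{y\}$, and $y\in Z\subseteq X+y$. Let $R$ be the set of vertices of
$X$ joined to $y$ by a light edge. The set $(X+y)\setminus R$ has no light edge.
Moreover, if $Y$ is as in \eqref{eqLight}, then $Y\cap(X+y)$ contains $Z$, avoids
$R$, and is connected because $\partial X=\{y\}$. So \eqref{eqLight} holds if and
only if $Z$ lies in one component of $G_{(X+y)\setminus R}$.
\end{proof}

\begin{theorem}\label{thMain}
Let $k\geq 1$ be fixed, and consider $\cP_k$-restricted games on a weighted graph
with $n$ vertices.
\begin{enumerate}[1)]
\item Deciding whether $\overline v$ is $\cF$-convex for every superadditive and
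$\cF$-convex game $v$ is polynomial for $k\leq 2$ and coNP-complete for $k\geq 3$.
\item Deciding whether $\overline{u_S}$ is $\cF$-convex for a given connected set
$S$ is polynomial for $k=1$ and coNP-complete for $k\geq 2$.
\item Deciding whether $\overline{u_S}$ is $\cF$-convex for a given non-empty set
$S$ is coNP-complete for every $k$.
\end{enumerate}
The hard cases remain hard for graphs of maximum degree three with $k+1$ weights,
and with $|S|=2$ in Claims~2 and~3. They can be solved in time $2^n n^{O(1)}$ but,
under the Exponential Time Hypothesis, not in time $2^{o(n)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemObs}, a negative answer is certified by an obstruction or an
$S$-obstruction. This gives membership in coNP and the bound $2^n n^{O(1)}$.
The polynomial cases are the theorem of \citet{Sk16} and
Propositions~\ref{propTwo} and~\ref{propCon}. Hardness follows from
Propositions~\ref{propHardOne} and~\ref{propHardTwo}. Their graphs have $O(p)$
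vertices, so Theorem~\ref{thETH} applies.
\end{proof}

\begin{remark}
With maximum degree two there are only $O(n^2)$ connected sets, and with at most
$k$ weights every $\cP_k$-restricted game is additive. In both situations all
three problems are polynomial.
\end{remark}

\begin{remark}
Classical convexity of $\overline{u_S}$ is easy to test for all $k$ and $S$.
A non-zero monotone game with values $0$ and $1$ is convex exactly when its
winning sets are closed under intersection, that is, when
$\{z\in N: N-z\text{ is losing}\}$ is winning. For a single unanimity game, the
difficulty thus comes from weakening convexity to $\cF$-convexity.
\end{remark}

\section{Conclusion}

The polynomial test for $\cP_{\min}$ depends on asking about all games at once.
The same holds for $\cP_2$, where even the unanimity game of one edge is hard, and
from $\cP_3$ on it no longer helps. The case $k=2$ is also sensitive to the exact
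position of the threshold. Fix a rational $\rho>1$ and delete from $G_A$ all edges
of weight at most $\rho\,\theta_2(A)$. In the graph of
Proposition~\ref{propHardTwo} for $k=3$, replace the weights $1,2,3,4$ by
$1,2,2\rho,2\rho^2$. Then only $ss'$ can survive and \eqref{eqWin} still holds, so
connected sets have the same partitions as before and inheritance is coNP-hard.
We do not know the complexity of inheritance for the threshold
$\rho\,\theta_1(A)$, nor the best exponent in Proposition~\ref{propTwo}.

\begin{thebibliography}{99}

\bibitem[Bienstock(1991)]{Bi91}
Bienstock, D. (1991). On the complexity of testing for odd holes and induced odd
paths. \emph{Discrete Mathematics}, 90:85--92. Corrigendum, 102:109, 1992.

\bibitem[Gabow et~al.(1976)]{GMO76}
Gabow, H.~N., Maheshwari, S.~N., and Osterweil, L.~J. (1976). On two problems in
the generation of program test paths. \emph{IEEE Transactions on Software
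Engineering}, SE-2:227--231.

\bibitem[Grabisch and Skoda(2012)]{GS12}
Grabisch, M. and Skoda, A. (2012). Games induced by the partitioning of a graph.
\emph{Annals of Operations Research}, 201:229--249.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly
exponential complexity? \emph{Journal of Computer and System Sciences},
63:512--530.

\bibitem[L\'ev\^eque et~al.(2009)]{LLMT09}
L\'ev\^eque, B., Lin, D.~Y., Maffray, F., and Trotignon, N. (2009). Detecting
induced subgraphs. \emph{Discrete Applied Mathematics}, 157:3540--3551.
arXiv:1309.0971.

\bibitem[Myerson(1977)]{My77}
Myerson, R.~B. (1977). Graphs and cooperation in games. \emph{Mathematics of
Operations Research}, 2:225--229.

\bibitem[Skoda(2016)]{Sk16}
Skoda, A. (2016). Complexity of inheritance of $\cF$-convexity for restricted
games induced by minimum partitions. arXiv:1608.07260. Journal version:
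\emph{RAIRO Operations Research}, 54:143--161, 2020.

\bibitem[Skoda(2017a)]{Sk17a}
Skoda, A. (2017a). Inheritance of convexity for partition restricted games.
\emph{Discrete Optimization}, 25:6--27.

\bibitem[Skoda(2017b)]{Sk17b}
Skoda, A. (2017b). Inheritance of convexity for the $\cP_{\min}$-restricted game.
arXiv:1708.02675.

\bibitem[Skoda(2019)]{Sk19}
Skoda, A. (2019). Convexity of graph-restricted games induced by minimum
partitions. \emph{RAIRO Operations Research}, 53:841--866.

\bibitem[Skoda(2020)]{Sk20}
Skoda, A. (2020). Inheritance of convexity for the
$\tilde{\cP}_{\min}$-restricted game. arXiv:2008.08410.

\bibitem[van den Nouweland and Borm(1991)]{NB91}
van den Nouweland, A. and Borm, P. (1991). On the convexity of communication
games. \emph{International Journal of Game Theory}, 19:421--430.

\end{thebibliography}

\end{document}
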